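# Linear Network Coding Does Not Always Achieve the Capacity of the Smart Repeater with Broadcast Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the smart repeater network, a source sends independent packet flows to two destinations with the help of one relay, over broadcast erasure channels with causal reception feedback. Han and Wang gave numerically close bounds on its linear network coding (LNC) capacity. This work shows that the Shannon capacity of this four-node network can be strictly larger than its LNC capacity.

The proof uses a nonlinear code in which bits of one message act as pointers into the other. Assume that packets are bit strings and that a source packet reaches at least one destination with a fixed probability $\rho\in(0,1/3)$. Assume also that a relay packet reaches both destinations with a fixed probability above $\rho$ and otherwise reaches neither, and that the two rates are sufficiently balanced. If the relay misses a source packet with probability $\varepsilon$, the code comes within $O(\varepsilon^2\log^2(1/\varepsilon))$ of an explicit outer bound. When the source's erasures are independent and both direct links have fixed positive success probabilities, every linear code falls short of that bound by at least a constant times $\varepsilon$. An explicit channel with a strict gap is given.

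## I. Introduction

Packet erasure networks are a standard model for wireless relaying. Each transmitted packet is heard by a random subset of the nodes, and acknowledgments reveal the subset. Linear codes have been very successful in this model. They achieve the multicast capacity [2] and the feedback capacity of the broadcast packet erasure channel (PEC) with two or three receivers [3]–[5]. With two receivers they remain optimal under multiple inputs [6] and channel memory [7]. They are also optimal for the two-flow wireless butterfly without two-hop overhearing [8].

Linear codes are known to be insufficient for general networks [9]–[11], even with two unicast flows [12]. Those counterexamples were built for the purpose, from matroids, entropy vectors or reductions. They do not tell us whether nonlinear codes can help in a small wireless erasure network.

The smart repeater of Han and Wang [1] adds a single relay to the two-receiver broadcast PEC. They bounded its LNC capacity from outside by a linear program over coding types, and from inside by a scheme that mixes the flows in ways that go beyond the classic XOR. Both bounds were derived for linear codes. This leaves open whether the LNC capacity is the true capacity of the network.

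**Contributions:** This work shows that it need not be.

- Proposition 2 is an outer bound for all codes whose source packets are the sum of a function of one message and a function of the other. The relay and the decoders are unrestricted. The class includes scalar and vector linear codes over every finite field.
- Proposition 3 gives a nonlinear code for packets that are bit strings.
- Theorem 1 shows that this code is optimal to first order in the source–relay erasure probability. It assumes weak direct links, balanced rates, and a relay that reaches the destinations at least as often as the source does and almost always reaches them together.
- Corollary 1 and Section VI give channels with independent erasures on which the code strictly beats every linear code.

Several ingredients come from earlier work. The general outer bound, Proposition 1, is the usual combination of cut-set and degraded-channel arguments [3]–[5], [13]. Proposition 2 uses an auxiliary receiver, a converse technique developed in [14]. Adding a packet that the relay already holds to a fresh packet of the other flow is the premixing operation of [1]. Hiding an index by flipping one bit of a random string is familiar from private information retrieval [15], and pointer functions have unexpectedly efficient protocols in communication complexity [16]. The new step is to let one short pointer stand for many possible packet mixtures, one of which is selected after the erasures are known.

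## II. Problem Definition and Useful Notations

### A. Problem Formulation

Packets are elements of $\mathbb F_q$. Within $n$ slots, source $s$ must deliver a message $W_i$ of $nR_i$ packets to destination $d_i$, for $i=1,2$. The messages are independent and uniform.

In each slot either $s$ or the relay $r$ transmits. A source packet is heard by a random subset of $\{d_1,d_2,r\}$, and a relay packet by a random subset of $\{d_1,d_2\}$. The channel state $Z(t)$ specifies both subsets. It is i.i.d. over time and independent of the messages, and all nodes learn it at the end of slot $t$. The choice of transmitter is a function of $Z^{t-1}$.

This is the model of [1], except that the encoders need not be linear. A source packet $X(t)$ is any function of $(W_1,W_2,Z^{t-1})$. A relay packet is any function of $Z^{t-1}$ and the relay's past receptions.

**Definition 1.** A code is *separable* if every source packet has the form
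$$X(t)=\alpha(t)+\beta(t),$$
where $\alpha(t)$ is a function of $(W_1,Z^{t-1})$ and $\beta(t)$ is a function of $(W_2,Z^{t-1})$. Here $+$ may be any abelian group operation on the packet alphabet.

Every linear network code in the sense of [1] is separable.

**Definition 2.** The *capacity region* is the closure of the set of rate pairs attainable with vanishing error probability. For $R=(R_1,R_2)$, the *delivery time* $T(R)$ is the infimum of all $\tau>0$ for which $R/\tau$ lies in this region. Restricting to separable or linear codes defines $T_{\rm sep}(R)$ and $T_{\rm lin}(R)$.

Clearly $T\le T_{\rm sep}\le T_{\rm lin}$. If $T(R)<T_{\rm sep}(R)$ for some $R$, then the LNC capacity region is strictly smaller than the capacity region.

### B. Useful Notations

Throughout, $(i,j)$ is either $(1,2)$ or $(2,1)$.

| Symbol | Probability that |
|---|---|
| $p$ | a source packet is heard by at least one node |
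| $\rho$ | it is heard by at least one destination |
| $a_i$ | it is heard by $d_i$ and by no other node |
| $p_i=p-a_j$ | it is heard by $d_i$ or by $r$ |
| $\varepsilon$ | it is missed by $r$ |
| $\gamma$ | a relay packet is heard by at least one destination |

Let $\gamma_0$ be the smaller of the two relay–destination success probabilities, and let $\nu=\gamma-\gamma_0$. Thus $\nu=0$ means that the destinations hear the same relay packets.

We assume $0<\rho\le\gamma$, $\gamma_0>0$ and $\varepsilon<1$. A bar denotes division by $p$, as in $\bar\rho=\rho/p$ and $\bar R_i=R_i/p$. Finally, define
$$t_0=\max_{(i,j)}\Big(\frac{R_i}{p_i}+\frac{R_j}{p}\Big),\qquad T_0(R)=\frac{R_1+R_2}{\gamma}+\Big(1-\frac\rho\gamma\Big)t_0 .\tag{1}$$

## III. Capacity Outer Bounds

In this section, entropies are in base $q$ and are conditioned on $Z^n$. Let $t_s$ and $t_r$ be the expected fractions of slots used by $s$ and $r$. We pass to a subsequence of codes along which they converge.

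An *observer* $O$ records nothing in relay slots. In a source slot $t$ with reception set $S$, it records a function $\phi_S(t)$ of $(W_1,W_2,Z^{t-1})$. For such a sequence $\phi$, write
$$\langle\phi\mid O\rangle=\frac1n\sum_{t=1}^n\ \sum_{z:\ s\text{ transmits at }t}\Pr(Z^{t-1}=z)\,H\big(\phi(t)\mid O^{t-1},Z^{t-1}=z\big).$$
Further conditioning variables are written after $O$. The states from time $t$ onward are independent of $(W_1,W_2,Z^{t-1})$, so the chain rule gives
$$\frac1nH(O)=\sum_S\Pr(S)\,\langle\phi_S\mid O\rangle .\tag{2}$$
The same identity holds with both sides conditioned on a message.

### A. Arbitrary Codes

**Proposition 1.** If $(R_1,R_2)$ is in the capacity region, then there exist $t_s,t_r\ge0$ with $t_s+t_r\le1$ such that
$$t_s\ge t_0,\qquad \Delta:=\rho t_s+\gamma t_r-R_1-R_2\ge0 .\tag{3}$$
Consequently $T(R)\ge T_0(R)$.

*Proof.* The destinations jointly hear $n(\rho t_s+\gamma t_r)$ packets on average. Fano's inequality therefore gives $\Delta\ge0$.

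Let $O_i$ record the source packets heard by $d_i$ or $r$, and let $O$ record those heard by any node. Each of these observers can compute all relay packets. By Fano's inequality and (2),
$$R_j-o(1)\le\tfrac1nH(O\mid W_i)=p\,\langle X\mid O,W_i\rangle\le p\,\langle X\mid O_i,W_i\rangle .\tag{4}$$
In the same way,
$$R_i-o(1)\le\tfrac1n\big[H(O_i)-H(O_i\mid W_i)\big]\le p_i\big(t_s-\langle X\mid O_i,W_i\rangle\big).$$
Together these give $t_s\ge t_0$. The last claim follows by scaling from the identity
$$t_s+t_r=T_0(R)+(1-\rho/\gamma)(t_s-t_0)+\Delta/\gamma .\tag{5}$$
∎

### B. Separable Codes

**Proposition 2.** For separable codes, the variables of Proposition 1 also satisfy
$$(p-a_1-a_2)\,t_s+\Delta\ \ge\ p_2\bar R_1+p_1\bar R_2-(1-\bar\rho)\min(a_1\bar R_2,\ a_2\bar R_1).\tag{6}$$
Consequently
$$T_{\rm sep}(R)\ \ge\ T_0(R)+\rho\Big(1-\frac\rho\gamma\Big)\min(a_1R_2,\ a_2R_1).\tag{7}$$

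The idea is that a separable packet has a well-defined interfering part at each destination. We give these parts to an auxiliary receiver and bound its entropy from both sides.

*Proof.* Define the following collections:

- $G$ contains the source packets heard by $r$ or by both destinations.
- $B$ contains the relay packets heard by some destination and the source packets heard by both destinations.
- $D_i$ contains the source packets heard by $d_i$ but not by $d_j$.
- $C$ contains $\beta(t)$ for every source slot heard by $d_1$, and $\alpha(t)$ for every source slot heard by $d_2$.

Let $V=(G,C)$ and $h=H(V)/n$. Note that $B$ is a function of $G$.

*Upper bound on $h$.* Given $(W_i,B)$, the collections $C$ and $D_i$ determine each other. Destination $d_i$ decodes from $(B,D_i)$, so
$$H(W_i,C\mid B)=H(W_i,D_i\mid B)\le H(D_i)+o(n).$$
Adding these for $i=1,2$ and using submodularity,
$$\begin{aligned}H(D_1)+H(D_2)+o(n)&\ge H(W_1,W_2\mid B)+H(C\mid B)\\&\ge n(R_1+R_2)-H(B)+H(C\mid G).\end{aligned}$$
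Counting packets gives $H(B)+H(D_1)+H(D_2)\le n(\rho t_s+\gamma t_r)$ and $H(G)\le n(p-a_1-a_2)t_s$. Therefore
$$h\le(p-a_1-a_2)\,t_s+\Delta+o(1).\tag{8}$$

*Lower bound on $h$.* Up to equivalence, $V$ is the following observer.

| Source packet heard by | Probability | $V$ records |
|---|---|---|
| $r$ alone | $b=p-\rho$ | $X$ |
| $d_1$ alone | $a_1$ | $\beta$ |
| $d_2$ alone | $a_2$ | $\alpha$ |
| two or more nodes | $\mu=\rho-a_1-a_2$ | $(\alpha,\beta)$ |

Put $\xi_1=\langle\alpha\mid V,\beta\rangle$ and $\xi_2=\langle\beta\mid V,\alpha\rangle$, where the extra conditioning is on the current slot's value. Given $W_1$, the observers $V$ and $O_1$ are equivalent at all times. Hence (2) and (4) give
$$\xi_2\ge\langle X\mid O_1,W_1\rangle\ge\bar R_2-o(1),\qquad \tfrac1nH(V\mid W_1)\ge p_1\bar R_2-o(1).$$

Both $\langle X\mid V\rangle$ and $\langle\alpha\mid V\rangle$ are at least $\xi_1$. Also $\langle\beta\mid V\rangle\ge\xi_2$ and $\langle\alpha,\beta\mid V\rangle\ge\xi_1+\xi_2$. Since $b+a_2+\mu=p_2$ and $a_1+\mu=p_1-b$, identity (2) yields
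$$h\ge p_2\,\xi_1+(p_1-b)\bar R_2-o(1).\tag{9}$$

Let $V^+$ be the observer that also records $\alpha$ when $d_1$ alone hears the packet. Comparing the two instances of (2) term by term gives $H(V^+)/n\le h+a_1\xi_1$. On the other hand, $V^+$ can compute $(B,D_1)$ and hence decode $W_1$. Thus $H(V^+)\ge nR_1+H(V\mid W_1)-o(n)$, and
$$h\ge R_1+p_1\bar R_2-a_1\xi_1-o(1).\tag{10}$$

Average (9) and (10) with weights $a_1/p$ and $p_2/p$, which sum to one. The terms in $\xi_1$ cancel, leaving
$$h\ge p_2\bar R_1+p_1\bar R_2-(1-\bar\rho)\,a_1\bar R_2-o(1).$$
This inequality, its mirror image and (8) prove (6).

*Proof of (7).* Suppose without loss of generality that $(i,j)=(1,2)$ attains the maximum in (1). Since $t_0\ge\bar R_1+\bar R_2$,
$$(p-a_1-a_2)\,t_0=R_1+p_1\bar R_2-a_1t_0\le p_2\bar R_1+p_1\bar R_2-a_1\bar R_2 .$$
Subtracting this from (6), and using (3) and $p\le1$, gives
$$(t_s-t_0)+\Delta\ge\rho\min(a_1R_2,\ a_2R_1).$$
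Now (7) follows from (5), because $1/\gamma\ge1-\rho/\gamma$. ∎

## IV. A Nonlinear Capacity Inner Bound

### A. The Inner Bound

Let $M$ be a power of two, let $m$ be an even integer with $2\le m<(1-\bar\rho)M$, and let $L\ge1$ be an integer. With $a=\max(a_1,a_2)$, put
$$\kappa=\frac{L\log_2M}{M},\qquad\omega=\Big(1-\frac mM\Big)^L,\qquad\delta=\frac{\sqrt M/2+Ma/\rho}{(1-\bar\rho)M-m}.$$

**Proposition 3.** Let $q$ be a power of two. For $x_1,x_2>0$, define
$$R_i=x_i+\kappa x_j,\qquad w=\bar a_1x_2+\bar a_2x_1,$$
$$P=\kappa(x_1+x_2)+w-(1-\omega)\min(\bar a_1x_2,\ \bar a_2x_1).$$
Then $(R_1,R_2)$ is in the capacity region if the following three groups of conditions hold.

- Group 1, *time sharing*: $t_s+t_r<1$, where
$$t_s=\frac{x_1+x_2}{p}+\frac{P}{1-\varepsilon},\qquad t_r=\frac{R_1+R_2-\rho t_s+\omega w}{\gamma_0}.\tag{11}$$

- Group 2, *array supply*: for each $(i,j)$,
$$\frac{(1-\delta)x_j}{M}>x_i\Big(\frac{\bar\rho}{m-1}+\bar a_j\Big).\tag{12}$$

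- Group 3, *pad supply*: for each $(i,j)$,
$$x_j\Big[(1-\bar\rho)\Big(1-\frac a\rho\Big)-\frac mM\Big]>\bar\rho x_i+\frac{\rho P}{1-\varepsilon}.\tag{13}$$

Conditions (12) and (13) are invariant under scaling of $(x_1,x_2)$. Whenever they hold, therefore, $T(R)\le t_s+t_r$.

To see where the gain comes from, call a source slot a *hit* if only the unintended destination hears it. Consider one hit in each flow, carrying a bit $U$ of $W_1$ and a bit $U'$ of $W_2$. The classic remedy sends $U+U'$ through the relay. It costs one extra source bit and saves one relay bit. Premixing saves two relay bits, but it costs two extra source bits, since the relay must then learn $U$ and $U'$ separately.

There is a better option. Let $A,Q'$ be bits of $W_1$ and let $A',Q$ be bits of $W_2$. Suppose that
$$r\text{ holds }A+Q\text{ and }A'+Q',\qquad d_2\text{ holds }U+Q,\qquad d_1\text{ holds }U'+Q'.$$
The source gives the relay $U$, $U'$ and $A+Q'$. The relay broadcasts these three bits together with $A'+Q$, which it can compute. Both destinations then decode. Six message bits have used seven source bits and four relay bits, so one extra source bit has saved two relay bits.

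The difficulty is that $Q$ must be added before anyone knows that a hit will occur. Almost every prepared mixture $A+Q$ is used up by an ordinary reception, and a linear code needs a new bit $A$ for each attempt. In the code below, a pointer to one of $m$ positions supports $m-1$ attempts. Which bit of the pointer plays the role of $A$ is decided after the hit.

### B. The Encoding Operations

It suffices to treat $q=2$. The schedule will depend only on the channel states, so for $q=2^\ell$ we can run $\ell$ copies in parallel.

**Rounds and segments.** In the first phase, the source repeats any transmission that nobody hears. The slots heard by some node are *data slots*. They form $2K$ rounds that alternate between the flows. A flow-$i$ round consists of $\lfloor Nx_i/M\rfloor$ *segments* of $M$ data slots each. Here $K$ and $N$ are large.

Each flow-$i$ data slot $t$ is assigned its own bit $U_t$ of $W_i$. Each flow-$i$ segment is assigned its own $L\log_2M$ bits of the *other* message $W_j$. These bits are read as a tuple of $L$ pointers to slots of the segment. Let $e_t$ be the parity of the number of pointers to $t$.

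**Runs.** A flow-$i$ data slot has one of four types:

- *relay-only*, if $r$ alone hears it;
- *shared*, if $r$ and at least one destination hear it;
- *direct*, if $d_i$ hears it and $r$ does not;
- a *hit*, if $d_j$ alone hears it.

Cutting a round after every slot that is not relay-only divides it into *runs*.

**Arrays.** A relay-only slot is *clean* if its run does not end in a hit. If a segment has at least $m$ clean slots, the first $m$ form its *array*. Clean slots outside arrays are *spare*.

An array is *live* if some pointer of its segment points into it. The first such pointer in the tuple is the *active pointer* $J$.

Since $m$ is even, the complete graph on an array splits into perfect matchings $\pi_1,\dots,\pi_{m-1}$. We regard them as involutions. For every slot $t$ of the array, the slots $t,\pi_1(t),\dots,\pi_{m-1}(t)$ are distinct.

**Transmission.** From the second round on, each run is served by an array of the preceding round and an index $k$. An array serves successive runs with $k=1,2,\dots$. It is replaced by the next array after a hit or after index $m-1$, whichever comes first. For a slot $t$ of the run, define
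$$c_t=U_t+e_t+g_t,\qquad g_t=\begin{cases}c_{\pi_k(J)}&\text{if the serving array is live, with active pointer }J,\\0&\text{otherwise.}\end{cases}\tag{14}$$

Each run also receives a *pad* $z=c_{t'}$, where $t'$ is a spare slot of the preceding round that has not yet been used as a pad. The source transmits $c_t+z$. In the first round, $g_t=z=0$.

The relay has heard every slot that provides a pad. By induction on the rounds, it recovers $c_t$ in every slot it hears. The term $g_t$ makes the code nonseparable, since a pointer taken from $W_i$ selects a bit that carries $W_j$.

### C. The Decoding List and the Correctness Proof

An array is *hit* if it serves a run that ends in a hit. This happens at most once per array. Let $k$ be the index of that run.

Divide the $M^L$ possible pointer tuples of the array's segment into pairs. A tuple that makes the array live is paired with the tuple obtained by replacing $J$ with $\pi_k(J)$. The other $(M-m)^L$ tuples, an even number, are paired in any fixed way. The actual tuple is then described by a *label* of $L\log_2M-1$ bits, which names the pair, and one further bit $A$.

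The label shows whether the array is live. If it is, we speak of a *live hit*. The label then determines the inactive pointers and the set $\{u,v\}=\{J,\pi_k(J)\}$, where $u<v$. For a live hit we take
$$A=1_{\{J=v\}},\qquad\lambda=c_u+c_v,\qquad Q=c_v+A .$$
Checking the cases $A=0$ and $A=1$ shows that, throughout the run ending in this hit,
$$g_t=c_v+\lambda A=Q+(\lambda+1)A .\tag{15}$$

In the array's own segment, let $e_t^\circ$ be the parity of the number of inactive pointers to $t$. The label determines it. We have $e_t=e_t^\circ$ for $t\notin\{u,v\}$, while
$$c_v+e_v=Q+e_v^\circ,\qquad c_u+e_u=Q+\lambda+1+e_u^\circ .\tag{16}$$
The bit $A$ does not appear on the right sides of (16).

Match the live hits of flow-1 rounds with those of flow-2 rounds in order of occurrence, until one side runs out. The *decoding list* $\Sigma$ has three parts.

**(a)** For each segment, list its pointer tuple. If its array is hit, list only the label.

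**(b)** For each data slot $t$, list $c_t$, with three exceptions:

- For a direct slot, list nothing.
- For the two slots $u,v$ of a live hit, list the single bit $\lambda$.
- In a run ending in a live hit, list $c_t+c_v$ for each relay-only slot and $c_t+Q$ for the hit itself.

**(c)** For each matched pair of live hits, with bits $(A,Q)$ and $(A',Q')$, list $A+Q'$ and $A'+Q$. For every other hit array, list $A$.

The exceptions in (b) concern disjoint sets of slots, because array slots are clean. The channel states and part (a) determine the format of parts (b) and (c).

**Lemma 1.** Destination $d_i$ can recover $W_i$ from the channel states, the list $\Sigma$, and the bits $c_t$ of the data slots that it heard and $r$ missed. It does not need the entries of $\Sigma$ for shared or spare slots of flow $j$.

*Proof.* Every live hit in a flow-$j$ round was heard by $d_i$. Adding $c_t$ to the listed bit $c_t+Q$ gives $d_i$ the bit $Q$ of that hit.

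From part (c), $d_i$ now obtains $A$ for every array hit during a flow-$i$ round. With part (a), it knows the pointer tuples of all flow-$j$ segments. These are exactly the pointer bits of $W_i$.

It remains to find $U_t$ for each flow-$i$ data slot. Parts (a) and (c) determine $e_t$, unless $t$ is one of the slots $u,v$ of a live hit.

Suppose first that the run of $t$ ends in a live hit. Then $t$ lies in no array, so $e_t$ is known. By (15), the listed bit is $U_t+e_t+\lambda A$ or $U_t+e_t+(\lambda+1)A$. Both $\lambda$ and $A$ are known, so $U_t$ follows.

Suppose next that the run does not end in a live hit. Then $g_t$ is either zero or $c_{\pi_k(J)}$, and $d_i$ knows $J$. If the serving array is hit with a later index $k'$, the only entries not listed individually are those at $J$ and $\pi_{k'}(J)$. Both positions differ from $\pi_k(J)$. Hence $g_t$ is known in all cases.

The sum $c_t+e_t$ is also known. If $t$ is one of the slots $u,v$ of a live hit, that hit occurred in a flow-$j$ round, so $d_i$ knows $Q$ and applies (16). Otherwise $e_t$ is known, and $c_t$ is either listed or received directly. Now (14) gives $U_t$.

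The only flow-$j$ entries of part (b) used above belong to array slots and hits. ∎

### D. Delivering the List

**The supplement.** In the second phase, the source sends the relay the following bits of $\Sigma$, called the *supplement*:

- all of part (a);
- the entries of part (b) for hits;
- part (c), without the bit $A'+Q$ of each matched pair.

The relay can then compute all of $\Sigma$. The other entries of (b) involve only slots that it heard, and
$$A'+Q=(A+Q')+c_v+c_{v'},$$
where $v$ and $v'$ belong to the two matched hits.

The supplement is filled with zeros to a fixed length. Each of its bits $y$ is sent as $y+z_1+z_2$ until the relay hears it. Here $z_i$ is the bit of an unused spare slot of flow $i$. Both pads are replaced whenever a destination hears a slot.

**The relay's broadcast.** In the third phase, the relay deletes the following entries from $\Sigma$.

| Source slot | Deleted entry | Restored by |
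|---|---|---|
| shared flow-$i$ slot after round 1, heard by $d_i$ | $c_t$ | $d_i$, using $z$ |
| shared flow-$i$ slot after round 1, missed by $d_i$ | its pad $z$ | $d_j$, using $c_t$ |
| supplement slot heard by $d_1$ | $z_1$ | $d_1$, using $y$ and $z_2$ |
| supplement slot heard by $d_2$ but not $d_1$ | $z_2$ | $d_2$, using $y$ and $z_1$ |

It fills the remaining string with zeros to a fixed length. It then sends the string to both destinations with an erasure code of rate slightly below $\gamma_0$.

The channel states determine which entries are deleted. Each pad occurs in at most one slot heard by a destination, and supplement bits are never deleted. Hence every bit used in the last column is broadcast.

Each deleted entry belongs to a shared or spare slot, and the destination of that slot's flow restores it. By Lemma 1, the other destination does not need it. The pads of direct slots and hits are not deleted, so their listeners obtain $c_t$. Lemma 1 therefore applies at both destinations.

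The Appendix shows that (12) and (13) provide enough arrays and pads, and that the three phases take the times in (11). This completes the proof of Proposition 3.

## V. The Capacity with a Reliable Source–Relay Link

**Theorem 1.** For every $\eta>0$ there are constants $\varepsilon_\eta>0$ and $C_\eta$ with the following property. Let $q$ be a power of two and let $R_1+R_2=1$. Suppose that
$$0<\varepsilon\le\varepsilon_\eta,\qquad\eta\le\rho\le\gamma_0,\qquad(1-\rho)R_j\ge2\rho R_i+\eta\ \text{ for each }(i,j).\tag{17}$$
Then, for any correlation among the erasures within a slot,
$$T_0(R)\ \le\ T(R)\ \le\ T_0(R)+C_\eta\Big(\varepsilon^2\log^2\frac1\varepsilon+\nu\Big),$$
whereas
$$T_{\rm lin}(R)\ \ge\ T_{\rm sep}(R)\ \ge\ T_0(R)+\rho\Big(1-\frac\rho\gamma\Big)\min(a_1R_2,\ a_2R_1).$$

*Proof.* The lower bounds are Propositions 1 and 2. In the proof of the upper bound, all estimates as $\varepsilon\to0$ are uniform for fixed $\eta$. Note that $a_i\le\varepsilon$ and $1-\varepsilon\le p\le1$.

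Put $\theta=(1-\rho)/2$. Condition (17) gives $\theta R_j\ge\rho R_i+\eta/2$. It also gives $\rho<1/3$, so $1/3<\theta<1/2$. Choose the parameters as follows:

- $M$ is the power of two in $(\eta/(8\varepsilon),\ \eta/(4\varepsilon)]$;
- $m$ is the least even integer with $m\ge\theta M$;
- $L=\lceil2\log_2(1/\varepsilon)\rceil$.

Then $\omega\le(2/3)^L\le\varepsilon$, $\delta=o(1)$, and $\kappa=\Theta(\varepsilon\log^2(1/\varepsilon))$. Solving $R_i=x_i+\kappa x_j$ gives $x_i=R_i+O(\kappa)>0$, and $P=o(1)$.

After multiplication by $M$, the left side of (12) is $R_j-o(1)$. The right side is at most
$$\rho R_i/\theta+\eta/4+o(1)\le R_j-3\eta/4+o(1).$$
The two sides of (13) are $\theta R_j+o(1)$ and $\rho R_i+o(1)$. Thus both conditions hold for small $\varepsilon$, and $T(R)\le t_s+t_r$.

Since $(1+\kappa)(x_1+x_2)=1$,
$$P=\kappa(x_1+x_2)+\max(a_1R_2,\ a_2R_1)+O(\varepsilon\kappa),$$
$$t_s=\frac1p+\max(a_1R_2,\ a_2R_1)+O(\varepsilon\kappa).$$
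On the other hand, (1) gives
$$t_0=\frac1p+\max_{(i,j)}\frac{a_jR_i}{p\,p_i}=\frac1p+\max(a_1R_2,\ a_2R_1)+O(\varepsilon^2).$$
Hence $t_s=t_0+O(\varepsilon\kappa)$. Finally, $\omega w=O(\varepsilon^2)$ and $1/\gamma_0=1/\gamma+O(\nu)$. Substituting into (11) yields $t_s+t_r=T_0(R)+O(\varepsilon\kappa+\nu)$. ∎

**Corollary 1.** Let $q$ be a power of two and let the source's three erasures be independent. Fix direct-link success probabilities $f_1,f_2>0$ with $\rho=f_1+f_2-f_1f_2<1/3$. Fix rates with $(1-\rho)R_j>2\rho R_i$ for each $(i,j)$, such as $R_1=R_2>0$. As $\varepsilon\to0$, suppose that $\gamma-\rho$ stays above a positive constant and that $\nu=o(\varepsilon)$. Then, for some constant $c>0$,
$$T(R)=T_0(R)+o(\varepsilon),\qquad T_{\rm lin}(R)\ge T_0(R)+c\,\varepsilon .$$
In particular, for all sufficiently small $\varepsilon>0$, the capacity region strictly contains the LNC capacity region.

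*Proof.* Here $a_i=\varepsilon f_i(1-f_j)$. Rescale $R$ and apply Theorem 1 with a sufficiently small $\eta$. ∎

The condition on the relay holds if its packets reach both destinations with a fixed probability $\gamma>\rho$ and otherwise reach neither. It also holds for independent relay links with erasure probabilities $o(\varepsilon)$.

## VI. Numerical Evaluation

Let $q$ be a power of two, let the source's erasures be independent with $f_1=f_2=0.1$, and let the relay's links be noiseless. Then $\rho=0.19$ and $a_1=a_2=0.09\varepsilon$. Theorem 1 gives
$$T(1,1)=3.62+1.3851\,\varepsilon+O\big(\varepsilon^2\log^2(1/\varepsilon)\big),$$
$$T_{\rm lin}(1,1)\ge3.62+1.398951\,\varepsilon .$$
To first order, the relay's erasures cost a linear code at least one percent more time than they cost an optimal code.

For a fully explicit instance, take $\varepsilon=10^{-3}$. Then $p=0.99919$ and $p_1=p_2=0.9991$. In Proposition 3 choose $M=4096$, $m=2048$, $L=8$ and $x_1=x_2=x=128/131$. This gives $\kappa=3/128$, $\omega=1/256$ and $R_1=R_2=1$.

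After multiplication by $M/x$, the left side of (12) exceeds $0.97$ and the right side is below $0.75$. After division by $x$, the left side of (13) exceeds $0.30$ and the right side is below $0.20$. Equation (11) gives $t_s\approx2.0017185$ and $t_r\approx1.6196742$. The three propositions now yield the following bounds.

| Result | Bound |
|---|---|
| Outer bound for all codes (Proposition 1) | $T(1,1)>3.621386$ |
| Nonlinear code (Proposition 3) | $T(1,1)<3.621393$ |
| Outer bound for linear codes (Proposition 2) | $T_{\rm lin}(1,1)>3.621400$ |

The gap is very small but strict. The bounds and the conditions (12) and (13) are continuous in the channel probabilities. The gap therefore persists on a neighborhood of this channel, including channels whose five links are all noisy and independent.

## VII. Conclusion

Linear network coding can be strictly suboptimal in an erasure network with one source, one relay and two destinations. On the channels identified here, every code whose source adds separate contributions from the two messages is suboptimal, whatever the relay does. Under the conditions of Theorem 1 with $\nu=o(\varepsilon)$, a pointer code attains the Shannon capacity to first order in $\varepsilon$.

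The exact Shannon capacity remains open. The separation proved here also requires the destinations to hear nearly the same relay packets, so it does not cover the strong-relaying class of [1].

## Appendix: Resource Counts for Proposition 3

We fix $K$, let $N\to\infty$, and then take $K$ large. The reception patterns of data slots are i.i.d., with the original probabilities divided by $p$. By the law of large numbers, the following counts hold up to $o(N)$ with probability tending to one. A flow-$i$ round has $\bar\rho x_iN$ runs, $\bar a_jx_iN$ hits, and $(1-\bar\rho)(1-a_j/\rho)x_iN$ clean slots.

**Arrays.** In a segment, let $Y$ be the number of relay-only slots, and let $Y'$ be the number of them that are not clean. A segment without an array satisfies
$$|Y-(1-\bar\rho)M|+Y'>(1-\bar\rho)M-m .$$
Averaged over the segments of a round, the left side is at most $\sqrt M/2+Ma/\rho+o(1)$. A flow-$j$ round therefore supplies at least $(1-\delta)x_jN/M-o(N)$ arrays.

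In the next round, every array used, except possibly the last, either serves $m-1$ runs or is hit. The demand is thus at most $x_iN\big(\bar\rho/(m-1)+\bar a_j\big)+o(N)$. By (12), the supply suffices.

From now on, counts are in units of $KN$. They hold up to $o(1)+O(1/K)$, where the second term accounts for the first round.

**Hits.** Message $W_i$ has $x_i+\kappa x_j=R_i$ bits, and there are $w$ hits in total. The channel states alone determine which arrays are hit. The pointer tuples are uniform, mutually independent, and independent of the states. Given the states, each hit array is therefore live independently with probability $1-\omega$. There are $(1-\omega)w$ live hits and $(1-\omega)\min(\bar a_1x_2,\bar a_2x_1)$ matched pairs.

**Source time.** Parts (a) and (c) together contain exactly as many bits as the pointer tuples, namely $\kappa(x_1+x_2)$. The supplement adds one bit per hit and omits one bit per matched pair. Its length is therefore $P$. The first two phases take $(x_1+x_2)/p$ and $P/(1-\varepsilon)$ slots, for a total of $t_s$.

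**Pads.** Flow $j$ has at least as many spare slots as the left side of (13). Flow-$i$ runs use $\bar\rho x_i$ of them, and the supplement uses $\rho P/(1-\varepsilon)$. By (13), each round supplies the next one, and enough pads remain for the supplement.

**Relay time.** The length of $\Sigma$ is $R_1+R_2$ minus the numbers of direct slots and live hits. The relay deletes one more bit for each shared slot and for each supplement slot heard by a destination. So every source slot heard by a destination saves one bit, except for the $\omega w$ hits that are not live. The broadcast has length $R_1+R_2-\rho t_s+\omega w=\gamma_0t_r$.

Fix the lengths of the supplement and of the broadcast slightly above these values. Declare an error if a supply runs out, a string is too long, the erasure code fails, or more than $KN$ slots are needed. All conditions of Proposition 3 are strict. For sufficiently small slack and sufficiently large $K$, the error probability therefore tends to zero as $N\to\infty$. ∎
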